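\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Expc}{\Exp_{\mathrm{coin}}}
\newcommand{\OD}{\mathrm{OD}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wobs}{\mathbb{W}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Exact Permutation and Bootstrap Moments of Wins and Losses without Case Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderson and Verbeeck showed that the means, variances and covariance of the treatment and control wins in a trial with $N$ patients can be found exactly in $O(N^2)$ time, under both the permutation distribution and the two-sample bootstrap. Their proofs sort pairs of graph edges into six and fourteen cases respectively. We give short, self-contained proofs that use no cases. For the permutation distribution we assign the trial arms by independent tosses of a $p$-coin, which makes the wins a sum of orthogonal terms, and then replace each power of $p$ in the answer by a ratio of falling factorials. For the bootstrap we multiply out two binomials.
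\end{abstract}

2020 MATHEMATICS SUBJECT CLASSIFICATIONS: 62G09, 60C05

\section{Background}

In the hierarchical analyses of \citet{FS}, \citet{Buyse} and \citet{Pocock}, patients are compared in pairs and inference rests on the number of comparisons won by each arm. \citet{AV19} proved that the exact permutation and bootstrap variance matrices of these two counts can be computed in quadratic time; see also \citet{AV23}. Their method is to list the ways in which two comparisons can overlap, and to find a count and an expected value for each.

For the permutation distribution this is the customary method. It was used for general pairwise statistics by \citet{Mantel}, and the recent variance formula of \citet[Proposition~1]{ChenLi} is proved by enumerating seven overlap patterns. \citet{Zhang} instead obtains permutation moments of symmetric arrays from a least squares projection. For the bootstrap there is a shorter argument with four cases in \citet[Theorem~1]{Owen}, and \citet{Bandos} treat the area under the ROC curve.

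Our main contribution is a proof of the permutation theorem that needs neither an enumeration nor a projection adapted to fixed arm sizes. It combines two old devices. The first is the passage from independent labels to fixed group sizes by substituting falling factorials for powers, which comes from the theory of join counts under ``free'' and ``non-free'' sampling \citep{Moran,Iyer49,Iyer50}. The second is the orthogonal expansion of \citet{Hoeffding}, known for coin tosses as the biased Fourier expansion \citep[Chapter~8]{ODonnell}. Our bootstrap proof is Owen's calculation in factored form, using product weights as in \citet{OwenEckles}. No result from these works is assumed below.

\subsection{Notation}

The subscripts $P$ and $B$ mark moments under the permutation distribution and the bootstrap. We write $(a)_k=a(a-1)\cdots(a-k+1)$, with $(a)_0=1$. Also $\one=(1,1)^t$, and $\delta_{ik}$ is $1$ if $i=k$ and $0$ otherwise.

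\section{Wins and Losses}

A trial has $m\ge1$ treatment patients and $n\ge1$ control patients, and $N=m+n$. The data are as follows.
\begin{itemize}
\item The outcome matrix $U=(u_{ij})$ is an arbitrary skew $N\times N$ matrix over $\{-1,0,1\}$. Patient $i$ beats patient $j$ when $u_{ij}=1$. Transitivity is not assumed.
\item The arm indicator $D_i$ is $1$ for treatment and $0$ for control.
\end{itemize}

\subsection{The graphical model}

Following Anderson and Verbeeck, draw an edge $i\to j$ when $i$ beats $j$. Let $E$ be the number of edges, and let $\OD_v$ and $\ID_v$ be the numbers of edges leaving and entering $v$. Because $U$ is skew, there are no loops, and no two edges have the same pair of endpoints.

The treatment wins and control wins are
\begin{equation}\label{wins}
W_T=\sum_{i\to j}D_i(1-D_j),\qquad W_C=\sum_{i\to j}(1-D_i)D_j .
\end{equation}
Put $W=(W_T,W_C)^t$. In either model $\Var(W)=\Exp(WW^t)-\Exp(W)\Exp(W)^t$, so it is enough to find $\Exp(W)$ and $\Exp(WW^t)$.

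\section{Wins under the permutation distribution}

Here $U$ is fixed and the treatment arm is a uniformly random set of $m$ patients.

\begin{theorem}[Anderson and Verbeeck]\label{perm}
The vector $\Exp_P(W)$ and the matrix $\Var_P(W)$ can be found exactly in $O(N^2)$ time.
\end{theorem}

\begin{proof}
\emph{Tossing coins.} First let the $D_v$ be independent, equal to $1$ with probability $p$ and to $0$ with probability $q=1-p$. Write $D_v=p+Z_v$ and $1-D_v=q-Z_v$. Multiplying out \eqref{wins} gives
\begin{equation}\label{expansion}
W=pqE\,\one+\sum_v g_vZ_v-\one\sum_{i\to j}Z_iZ_j,
\qquad
g_v=\begin{bmatrix}q\,\OD_v-p\,\ID_v\\ q\,\ID_v-p\,\OD_v\end{bmatrix}.
\end{equation}
The $Z_v$ are independent with mean $0$ and variance $pq$. The monomials $1$, $Z_v$, $Z_iZ_j$ in \eqref{expansion} involve different sets of patients, so the product of any two of them contains some $Z_v$ exactly once and has mean $0$. Therefore
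\begin{equation}\label{coin}
\begin{aligned}
\Expc(W)&=pqE\,\one,\\
\Expc(WW^t)&=p^2q^2(E^2+E)\,\one\one^t+pq\sum_v g_vg_v^t .
\end{aligned}
\end{equation}

\emph{Fixing the arm sizes.} Let $L$ be the linear map on polynomials in $p$ with $L(p^k)=(m)_k/(N)_k$ for $k\le m$, and $L(p^k)=0$ for $k>m$. For every polynomial $f$ in $D_1,\dots,D_N$ with constant coefficients,
\begin{equation}\label{subst}
\Exp_P(f)=L\bigl(\Expc(f)\bigr).
\end{equation}
Indeed, by linearity and $D_v^2=D_v$ we may take $f$ to be a product of $k$ distinct $D_v$. Its mean is the probability that $k$ given patients are all treated, which is $p^k$ for the coins and $(m)_k/(N)_k$ for the permutation distribution.

By \eqref{wins} the entries of $W$ and $WW^t$ are such polynomials, so their permutation means are obtained by applying $L$ to the entries of \eqref{coin}. The degrees $\OD_v$, $\ID_v$ and the count $E$ take $O(N^2)$ operations. The entries of \eqref{coin} have degree at most four in $p$, so forming them and applying $L$ takes $O(N)$ more.
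\end{proof}

\subsection{Expectations and variances in closed form}

The proof covers all $m,n\ge1$. For reference we write out its result when $N\ge4$. If $a+b\le N$, then \eqref{subst}, applied to the indicator that $a$ given patients are treated and $b$ others are controls, shows that
\[
L(p^aq^b)=\pi_{ab},\qquad\text{where}\quad \pi_{ab}=\frac{(m)_a(n)_b}{(N)_{a+b}} .
\]
Let $S_O=\sum_v\OD_v^2$, $S_I=\sum_v\ID_v^2$ and $S_{OI}=\sum_v\OD_v\ID_v$. Then \eqref{coin} becomes
\begin{equation}\label{closed}
\begin{aligned}
\Exp_P(W_T)&=\Exp_P(W_C)=\pi_{11}E,\\
\Exp_P(W_T^2)&=\pi_{22}(E^2+E-2S_{OI})+\pi_{13}S_O+\pi_{31}S_I,\\
\Exp_P(W_C^2)&=\pi_{22}(E^2+E-2S_{OI})+\pi_{31}S_O+\pi_{13}S_I,\\
\Exp_P(W_TW_C)&=\pi_{22}(E^2+E-S_O-S_I)+(\pi_{13}+\pi_{31})S_{OI}.
\end{aligned}
\end{equation}

\section{Wins under the two-sample bootstrap}

Now the observed arms are kept. We draw $m$ patients from the treatment arm and $n$ from the control arm, independently and uniformly with replacement, and $W$ counts the wins in the resampled trial.

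The indices $i,k$ run over treatment patients and $j,l$ over control patients. Let $h_{ij}$ be $(1,0)^t$ if $i$ beats $j$, $(0,1)^t$ if $j$ beats $i$, and zero otherwise. Put
\[
r_i=\sum_jh_{ij},\qquad c_j=\sum_ih_{ij},\qquad \Wobs=\sum_{i,j}h_{ij},
\]
so that $\Wobs=(\Wobs_T,\Wobs_C)^t$ is the observed vector of wins.

\begin{theorem}[Anderson and Verbeeck]\label{boot}
The vector $\Exp_B(W)$ and the matrix $\Var_B(W)$ can be found exactly in $O(N^2)$ time.
\end{theorem}

\begin{proof}
If patient $i$ is drawn $x_i$ times and patient $j$ is drawn $y_j$ times, then $W=\sum_{i,j}x_iy_jh_{ij}$. Summing over the $m$ independent treatment draws gives $\Exp_B(x_i)=1$ and $\Cov_B(x_i,x_k)=m(\delta_{ik}/m-1/m^2)$. Thus $\Exp_B(x_ix_k)=\delta_{ik}+\alpha$, where $\alpha=1-1/m$. The same holds for $y$ with $\beta=1-1/n$. Since $x$ and $y$ are independent, $\Exp_B(W)=\Wobs$ and
\begin{equation}\label{bootsecond}
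\begin{aligned}
\Exp_B(WW^t)&=\sum_{i,j,k,l}(\delta_{ik}+\alpha)(\delta_{jl}+\beta)\,h_{ij}h_{kl}^t\\
&=\sum_{i,j}h_{ij}h_{ij}^t+\beta\sum_ir_ir_i^t+\alpha\sum_jc_jc_j^t+\alpha\beta\,\Wobs\Wobs^t .
\end{aligned}
\end{equation}
The last line takes $O(mn)$ operations to evaluate.
\end{proof}

\subsection{Variances in closed form}

The matrices $h_{ij}h_{ij}^t$ are diagonal, and $1-\alpha\beta=(N-1)/(mn)$. Hence
\begin{equation}\label{bootvar}
\Var_B(W)=\begin{bmatrix}\Wobs_T&0\\0&\Wobs_C\end{bmatrix}
+\beta\sum_ir_ir_i^t+\alpha\sum_jc_jc_j^t-\frac{N-1}{mn}\,\Wobs\Wobs^t .
\end{equation}

\section{Complexity}

\begin{itemize}
\item As in \citet{AV19}, time is measured in arithmetic operations. All the numbers involved are ratios of integers with $O(\log N)$ digits.
\item Each computation needs one pass through $U$ and a bounded number of counters per patient. The working storage is therefore $O(N)$, and $U$ need not be stored if its entries are produced one at a time.
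\end{itemize}

\section{Discussion}

With fixed arm sizes, even two comparisons with no patient in common are correlated in general, and a direct calculation has to account for every pair of edges. With coins, after centering, each vertex and each edge contributes only its own square. The dependence is restored at the end by $L$. It matters that $p$ is left as a variable, since setting $p=m/n$ would give the wrong answer. Also $L$ is not multiplicative, so it must be applied before the products of the means are subtracted.

The Finkelstein-Schoenfeld variance is visible in \eqref{expansion}. Subtracting the two coordinates leaves $W_T-W_C=\sum_v(\OD_v-\ID_v)Z_v$, whose mean under the coins is $0$ and whose second moment is $pq\sum_v(\OD_v-\ID_v)^2$. Applying $L$ gives
\[
\Var_P(W_T-W_C)=\frac{mn}{N(N-1)}\sum_v(\OD_v-\ID_v)^2 .
\]

The proof of Theorem~\ref{perm} is no longer if each ordered pair $i\ne j$ carries an arbitrary real score $a_{ij}$, which weights its term in \eqref{wins}. In \eqref{expansion} the degrees become row and column sums, $E$ becomes $\sum_{i\ne j}a_{ij}$, and the last sum becomes $\sum_{i<j}(a_{ij}+a_{ji})Z_iZ_j$. Accordingly $E^2+E$ in \eqref{coin} and \eqref{closed} is replaced by
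\[
\Bigl(\sum_{i\ne j}a_{ij}\Bigr)^2+\sum_{i<j}(a_{ij}+a_{ji})^2 .
\]
For centered scores the second line of \eqref{closed}, divided by $(mn)^2$, is then the formula of \citet[Proposition~1]{ChenLi}.

\section{A small example}

We check the formulas on the five patient example of \citet{AV19}. Patients $1$ and $2$ are treated, and the edges are
\[
1\to5,\quad 2\to1,\quad 2\to3,\quad 3\to4,\quad 5\to2,\quad 5\to4 .
\]

\subsection{Permutation distribution}

The outdegrees are $1,2,1,0,2$ and the indegrees are $1,1,1,2,1$. Thus $E=6$, $S_O=10$, $S_I=8$ and $S_{OI}=6$. Also $\pi_{11}=3/10$, $\pi_{22}=\pi_{13}=1/10$ and $\pi_{31}=0$. By \eqref{closed} both means are $1.8$, and
\[
\Var_P(W)=\begin{bmatrix}4&3\\3&3.8\end{bmatrix}-3.24\,\one\one^t
=\begin{bmatrix}0.76&-0.24\\-0.24&0.56\end{bmatrix}.
\]

\subsection{Bootstrap distribution}

Here $r_1=c_3=(1,0)^t$, $r_2=c_5=(1,1)^t$ and $c_4=0$. The mean is $\Wobs=(2,1)^t$, and \eqref{bootvar} gives
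\[
\Var_B(W)=\begin{bmatrix}2&0\\0&1\end{bmatrix}
+\Bigl(\frac23+\frac12\Bigr)\begin{bmatrix}2&1\\1&1\end{bmatrix}
-\frac23\begin{bmatrix}4&2\\2&1\end{bmatrix}
=\frac16\begin{bmatrix}10&-1\\-1&9\end{bmatrix}.
\]
Both matrices are the ones reported by Anderson and Verbeeck.

\appendix
\section{Agreement with the case formulas}

This comparison is a check and is not used in the proofs.

Summed over the vertices, the six permutation cases of \citet{AV19} give
\begin{align*}
\Exp_P(W_T^2)&=\pi_{11}E+\pi_{21}(S_I-E)+\pi_{12}(S_O-E)+\pi_{22}(E^2-F),\\
\Exp_P(W_TW_C)&=(\pi_{12}+\pi_{21})S_{OI}+\pi_{22}(E^2-F),
\end{align*}
where $F=S_O+S_I+2S_{OI}-E$. For $\Exp_P(W_C^2)$, exchange $S_O$ and $S_I$ in the first line. Since $p+q=1$, we have $\pi_{ab}=\pi_{a+1,b}+\pi_{a,b+1}$ for $a+b<N$. Using this for $\pi_{11}$, $\pi_{12}$ and $\pi_{21}$ turns these expressions into \eqref{closed}.

The fourteen bootstrap cases use four coefficients, namely the products of $(2m-1)/m$ or $(m-1)/m$ with $(2n-1)/n$ or $(n-1)/n$. These are the four values of $(\delta_{ik}+\alpha)(\delta_{jl}+\beta)$ in \eqref{bootsecond}.

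\end{document}
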